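\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\usepackage{bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Quantum Dimensionality Reduction and Garbage That Cannot Be Erased}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Quantum algorithms for dimensionality reduction end by erasing a register that holds an eigenvector. This vector is determined by classical data and is easy to prepare, so one may expect that it can be uncomputed. In this paper, we prove that uncomputing it can take exponential time. Firstly, we construct a classical oracle and $n$-qubit states $|v\rangle$ such that $|v\rangle|\bar v\rangle$ has circuits of polynomial size, whereas preparing $|v\rangle$ with clean ancillas requires size $2^{n/5}/\poly(n)$. The bound holds for every global phase and for circuits that depend arbitrarily on the oracle. Polynomial-size circuits must leave $n-O(\log n)$ qubits of garbage, and $n$ qubits suffice. This answers a question of Aaronson relative to a classical oracle. Secondly, we give well-conditioned instances of linear discriminant analysis (LDA) whose data state and scatter matrices are easy to prepare, but whose reduction to $d\geq3$ dimensions cannot be prepared efficiently with fidelity noticeably above $1/d^2$. That fidelity is reached by simply discarding the feature register. Both results follow from a superselection rule for efficient quantum query algorithms.
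\end{abstract}

\maketitle

\section{\label{sec:1}Introduction}

High-dimensional data are usually compressed before they are analyzed. Principal component analysis (PCA) and linear discriminant analysis (LDA) do this by projecting onto a few eigenvectors \cite{Bishop}. The first quantum versions of these methods output the eigenvectors as quantum states \cite{LMR,CD}. Later work aimed at the quantum state of the whole reduced data set, so that it can be passed on to another algorithm. This was proposed for PCA by Yu, Gao, Lin and Wang \cite{YGLW}, and for LDA by Yu, Guo and Lin \cite{YGL}.

The last step of the algorithm in Ref.~\cite{YGL}, called \emph{Replacement}, has to reset a register that holds an eigenvector. It compares this register qubit by qubit with a stored copy. Such a comparison is valid for computational basis states, but for general states it conflicts with the no-deleting theorem \cite{PB}. That objection does not settle the matter, because the no-deleting theorem concerns unknown states. Here the eigenvector is fixed by a classical memory, and we already have an efficient circuit that produces it. Can a better circuit erase it?

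This is an instance of a basic question. Garbage can always be removed from the computation of a classical function, by copying the answer and running the computation backward \cite{Bennett}. For a pure quantum output there is no such procedure. Aaronson asked whether allowing unentangled garbage can make a state much easier to prepare \cite[Sec.~3.3]{Aaronson}. The same distinction appears in query complexity as coherent versus non-coherent state generation \cite{AMRR}. For the main example studied there, index erasure, the two versions have the same complexity when the range is large \cite{AMRR,LR}. A separation is trivial if the global phase is prescribed, since the phase can encode a hard function. The real question is the one in which the phase is free.

The closest earlier results use \emph{unitary} oracles. Gavorov\'a, Seidel and Touati found topological obstructions to choosing the phase of a black-box unitary \cite{GST}. Kretschmer and Tang showed that garbage cannot in general be erased from implementations of unitaries relative to a unitary oracle. They also showed that it can always be erased in polynomial space relative to a classical oracle \cite{KT}. Topological arguments depend on the output being continuous in the oracle. An algorithm that reads classical bits is under no such constraint, and it may choose a new phase whenever one bit changes. To our knowledge, no separation relative to a classical oracle was known.

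In this paper, we give an exponential separation relative to a classical oracle. The oracle is a table of signs $s_P$, one for each Pauli matrix $P$, and the state is the top eigenvector of $\sum_P s_PP$. The lower bound concerns the circuit complexity of this single state, so it allows arbitrary classical advice. We then determine the best fidelity that efficient circuits can reach for LDA on data stored in such a table. Our main tool is an exact identity that follows the phase chosen by an algorithm even when that choice is discontinuous. It shows that efficient algorithms obey a superselection rule, of the kind usually caused by a missing reference frame \cite{BRS}, although the table contains enough information to build the frame.

Section~\ref{sec:2} recalls the task and fixes the model. Section~\ref{sec:3} describes the construction and states the results, and Sec.~\ref{sec:4} proves the lower bounds. Section~\ref{sec:5} discusses what remains open. Two supporting estimates are proved in the appendices.

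\section{\label{sec:2}Review of Dimensionality Reduction and State Preparation}

Let the rows of $X\in\mathbb R^{M\times D}$ be data points $\mathbf x_i$ with class labels $c_i$. Write $\bm\mu_c$ for the class means and $\bar{\bm o}$ for the overall mean. The two scatter matrices are
\begin{equation}
\begin{split}
S_W&=\sum_i(\mathbf x_i-\bm\mu_{c_i})(\mathbf x_i-\bm\mu_{c_i})^T,\\
S_B&=\sum_c(\bm\mu_c-\bar{\bm o})(\bm\mu_c-\bar{\bm o})^T.
\end{split}
\end{equation}
LDA outputs $Y=XW$, where the columns $w_1,\dots,w_d$ of $W$ span the top $d$ eigenvectors of $S_W^{-1}S_B$ and $W^TS_WW\propto I$. In our instances $S_W\propto I$, so we take these columns orthonormal. We accept every such $W$, which only strengthens a lower bound.

For a matrix $K$, let $\kk K=\sum_{ij}K_{ij}|i\rangle|j\rangle$. The quantum task is to pass from
\begin{equation}
|\psi_X\rangle=\frac{\kk X}{\|X\|_F}
\quad\text{to}\quad
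|\psi_Y\rangle=\frac{\kk Y}{\|Y\|_F}.
\end{equation}
The relevant part of $\kk X$ is $\sum_j|Xw_j\rangle|w_j\rangle$, while $\kk Y=\sum_j|Xw_j\rangle|j\rangle$. Hence $|w_j\rangle$ must disappear without leaving a record.

Throughout, $D=2^n$ with $n$ large, and $\mathcal P$ is the set of the $D^2$ Hermitian Pauli matrices on $n$ qubits. A \emph{table} is a string $s\in\{\pm1\}^{\mathcal P}$. It is read through the usual oracle
\begin{equation}
O_s|t,P\rangle=s_P^{\,t}|t,P\rangle,\qquad t\in\{0,1\}.
\end{equation}
A $T$-query circuit is a product $A_s=U_TO_s\cdots O_sU_0$, where the unitaries $U_t$ act on any finite number of qubits. For a circuit made of oracle gates and arbitrary one- and two-qubit gates, the \emph{size} is the number of gates, with each oracle gate counted once per wire.

A circuit prepares $|v\rangle$ \emph{with garbage} if $A_s|0\rangle\approx|v\rangle|g\rangle$ for some $|g\rangle$. It prepares $|v\rangle$ \emph{cleanly} if $A_s|0\rangle\approx e^{i\theta}|v\rangle|0\rangle$ for some $\theta$. The fidelity of a state $\rho$ with $|v\rangle$ is $\langle v|\rho|v\rangle$.

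Let $\rho$ be the reduced state of $A_s|0\rangle$ on some output wires. If $\mathrm{SWAP}$ exchanges these wires with a new register, then
\begin{equation}
\langle\beta|\rho|\alpha\rangle=
\langle0,\beta|(A_s^\dagger\otimes I)\,\mathrm{SWAP}\,(A_s\otimes I)|0,\alpha\rangle.
\label{eq:swap}
\end{equation}
So the matrix elements of $\rho$ are amplitudes of a circuit with $2T$ queries. The letter $C$ denotes absolute constants that may change from line to line.

\section{\label{sec:3}Quantum States Whose Garbage Cannot Be Erased}

\subsection{\label{sec:3.1}Basic Ideas of the Construction}

\subsubsection{Store the data in a Pauli table}

We start from a hidden $D\times d$ matrix $G$ of one of two kinds. In the \emph{complex case}, $d=1$ and $G=z$, where $z\in\mathbb C^D$ has independent circularly symmetric Gaussian entries with $\E|z_j|^2=1/D$. In the \emph{real case}, $3\leq d\leq D^{1/4}$ and the entries of $G$ are independent $N(0,1/D)$. In both cases $\Sigma=GG^\dagger$.

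Fix a smooth function $\vartheta$ with $|\vartheta|\leq1/2$, $|\vartheta'|\leq1$, and $\vartheta(x)=x$ for $|x|\leq1/4$. Put $\kappa=\kappa_0/\sqrt{dn}$, where $\kappa_0\leq1/2$ is a small absolute constant. Given $G$, draw the signs $s_P$ independently with
\begin{equation}
\E[s_P\,|\,G]=\vartheta\big(\kappa\sqrt D\,\Tr(P\Sigma)\big).
\label{eq:table}
\end{equation}
The table is drawn once and then stays fixed. It holds one noisy bit for each Pauli coefficient of $\Sigma$.

\subsubsection{Extract the principal components}

The table defines the Hermitian matrix
\begin{equation}
\widehat\Sigma=D^{-3/2}\sum_{P\in\mathcal P}s_PP,
\qquad \|\widehat\Sigma\|_F=1.
\end{equation}
Let $E$ be the spectral projector of its $d$ largest eigenvalues, and let $K=E\widehat\Sigma/\|E\widehat\Sigma\|_F$. Let $\Pi$ be the projector onto the column space of $G$. The following lemma is proved in Appendix~\ref{app:A}.

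\begin{lemma}\label{lem:prep}
Let $\zeta=Cn\sqrt{d/D}$. With probability $1-O(1/D)$, the projector $E$ is well defined and
\begin{equation}
\|G^\dagger G-I\|\leq\zeta,\qquad
\|K-\Pi/\sqrt d\|_F\leq\zeta.
\end{equation}
On the same event, for each $\delta>0$, a circuit of size $\poly(n,d,\log(1/\delta))$ maps $|0\rangle$ to within distance $\delta$ of $\kk K|0\rangle$. The description of this circuit does not depend on $s$.
\end{lemma}

In the complex case $K=vv^\dagger$, where $v$ is the top unit eigenvector of $\widehat\Sigma$. Thus $\kk K=|v\rangle|\bar v\rangle$. Up to a phase, $v$ is within $\zeta$ of $z/\|z\|$.

\subsubsection{Assign a charge to each state}

A function $F$ of $z\in\mathbb C^D$ has \emph{charge} $q\in\mathbb Z$ if $F(e^{i\theta}z)=e^{iq\theta}F(z)$. For example, $z$, $\bar z$ and $z\otimes\bar z$ have charges $1$, $-1$ and $0$.

Let $z$ be Gaussian as above. We call $s$ a \emph{Pauli table of $z$} if, given $z$, its entries are independent with means
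\begin{equation}
b_P(z)=\vartheta_P\big(\sqrt D\,z^\dagger Pz\big).
\label{eq:bias}
\end{equation}
Here the $\vartheta_P$ are any fixed smooth real functions with $|\vartheta_P|\leq1/2$ and $|\vartheta_P'|\leq1$. Our main theorem says that an efficient circuit cannot change the charge.

\begin{theorem}[Superselection rule]\label{thm:rule}
Let $s$ be a Pauli table of $z$, and let $A_s$ be a fixed circuit with $T\geq1$ queries. Let $\alpha(z)$ and $\beta(z)$ be vectors of norm at most one that are $\Lambda$-Lipschitz in $z$ and have different charges. Put $f=\langle\beta(z)|A_s|\alpha(z)\rangle$. Then, for every integer $m\geq1$,
\begin{equation}
\big(\E|f|^{2m}\big)^{1/m}\leq
\frac{CmT}{D}\Big[\Lambda^2+(n^4+m)T^2\Big].
\label{eq:rule}
\end{equation}
\end{theorem}

Symmetry alone gives only $\E f=0$. It cannot bound $|f|$, because an algorithm that reads the whole table finds $v$, picks a phase for it, and reaches $|f|\approx1$.

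The proof expresses $\E|f|^2$ as the difference between the squared norms of two gradients, one in $z$ and one in $\bar z$. Each table entry contributes equally to the two norms, and different entries contribute in almost orthogonal directions. The errors are controlled by the sum of the sensitivities of $f$ to single entries, which is $O(T)$ on average. This last fact holds because $f$ is a single number. It fails for the vector of amplitudes of a large garbage register, and that is how Lemma~\ref{lem:prep} escapes the rule.

\subsection{\label{sec:3.2}Consequences for State Preparation and LDA}

For a circuit size $L\geq n$, write
\begin{equation}
\eta=Cn^4L^5/D.
\end{equation}

\begin{theorem}\label{thm:garbage}
In the complex case, the following statements hold with probability $1-O(1/D)$.

(a) The state $|v\rangle|\bar v\rangle$ can be prepared cleanly to error $\delta$ in size $\poly(n,\log(1/\delta))$.

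(b) For every $L\geq n$, every circuit $A_s$ of size at most $L$, and every $0\leq k\leq L$,
\begin{equation}
\big|\langle v^{\otimes k},0|A_s|v^{\otimes(k+1)},0\rangle\big|^2\leq\eta.
\label{eq:delete}
\end{equation}
In particular, $|\langle v,0|A_s|0\rangle|^2\leq\eta$.

(c) If such a circuit outputs an $(n+1)$-qubit state $\rho$, with arbitrary garbage, then $|\langle1,v|\rho|0,0^n\rangle|^2\leq\eta$.

In (b) and (c) the circuit may be chosen after $s$ is known.
\end{theorem}

Equation~(\ref{eq:delete}) is a computational no-deleting theorem. The state $|v\rangle$ is specified by a classical string, and we can produce as many copies as we like. Yet no efficient circuit resets one copy and keeps the others, as the Replacement step attempts to do.

\begin{corollary}\label{cor:oracle}
Relative to some classical oracle, there are $n$-qubit states $|v_n\rangle$ with the following properties.

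(a) They can be prepared to error $2^{-n}$ in size $\poly(n)$, leaving $n$ qubits of unentangled garbage.

(b) Preparing them cleanly with fidelity $1/2$ requires size $\Omega(2^{n/5}/n^{4/5})$.

(c) If a polynomial-size circuit reaches fidelity $1/2$ with $|v_n\rangle|g\rangle|0\rangle$ for some $w$-qubit state $|g\rangle$, then $w\geq n-O(\log n)$.
\end{corollary}

For dimensionality reduction, allowing garbage does not remove the obstacle. Consider the complex rank-two data state $x_0|0,0^n\rangle|0,0^n\rangle+x_1|1,v\rangle|1,\bar v\rangle$, where $x_0>x_1>0$ are constants. It is easy to prepare with a controlled version of the circuit in Lemma~\ref{lem:prep}. Its PCA reduction is, up to one CNOT gate, $x_0|0,0^n\rangle+e^{i\theta}x_1|1,v\rangle$. By Theorem~\ref{thm:garbage}(c), the fidelity of any output with this state is at most $x_0^2+\sqrt\eta$, whatever $\theta$ is.

For real data and LDA we can find the optimal fidelity in every dimension $d\geq3$. In the real case, take $D$ classes with two points each,
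\begin{equation}
\mathbf x_{t,c}=\Sigma e_c+(-1)^t\sqrt{d/D}\;e_c,
\label{eq:data}
\end{equation}
where $t\in\{0,1\}$ and $e_1,\dots,e_D$ is the standard basis.

\begin{theorem}\label{thm:lda}
For the data in Eq.~(\ref{eq:data}), the following statements hold with probability $1-O(1/D)$.

(a) We have $S_W\propto I$. The matrix $S_B$ has rank $d$, and its nonzero eigenvalues are $1+O(\zeta)$. The state $|\psi_X\rangle$ and purifications of $S_W/\Tr S_W$ and $S_B/\Tr S_B$ can be prepared cleanly to error $O(\zeta)$ in size $\poly(n,d)$.

(b) Let $\rho$ be the output of any circuit of size at most $L$, where $L\geq n$, with arbitrary garbage. For every valid $W$,
\begin{equation}
\langle\psi_Y|\rho|\psi_Y\rangle\leq\frac1{d^2}+Cd^2\sqrt\eta.
\label{eq:lda}
\end{equation}

(c) A circuit of size $\poly(n,d)$ reaches fidelity $1/d^2-O(\zeta)$.
\end{theorem}

The scope of Theorem~\ref{thm:lda} should be stated carefully. References~\cite{YGLW,YGL} assume that each individual data row can be prepared cleanly. Our table does not provide this, and Ref.~\cite{YGLW} uses such a row as an anchor that fixes the phases of the eigenvectors. Theorem~\ref{thm:lda} shows that some additional resource of this kind is necessary. Preparation circuits for the data state and the scatter matrices, with their inverses and controlled versions, do not suffice in time $\poly(\log D)$.

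It also matters that $W$ stays the same from one run to the next. Random dimension reduction \cite{YSM,LT}, which is related to random purification \cite{TWZ}, compresses a whole batch of states in one unknown random basis. Each state of the batch is then a mixture over bases, which is consistent with Eq.~(\ref{eq:lda}).

\section{\label{sec:4}Complexity Analysis}

\subsection{Proof of the superselection rule}

Let $g=f^m$. For fixed $s$, its charge $q$ satisfies $|q|\geq m$. For fixed $z$, it is a polynomial of degree at most $mT$ in $s$. We write $\E_s$ for the expectation given $z$, and
\begin{equation}
\Delta_Pg=\tfrac12\big(g|_{s_P=1}-g|_{s_P=-1}\big).
\end{equation}
The proof has four steps.

(1) \emph{Express the charge by gradients.} Let $\partial$ and $\bar\partial$ be the Wirtinger gradients in $z$ and $\bar z$. Let $F:\mathbb C^D\to\mathbb C$ be bounded and locally Lipschitz, with square-integrable gradient and charge $q$. Then
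\begin{equation}
qD\,\E|F|^2=\E\big[\|\partial F\|^2-\|\bar\partial F\|^2\big].
\label{eq:gauss}
\end{equation}
This is a standard property of complex Hermite expansions \cite{Ito}, and we include the short argument. Differentiating the definition of charge gives $qF=\sum_j(z_j\partial_j-\bar z_j\bar\partial_j)F$. For a polynomial $F$, Gaussian integration by parts gives
\begin{equation}
\begin{split}
D\,\E[\bar Fz_j\partial_jF]&=\E[|\partial_jF|^2+\bar F\,\partial_j\bar\partial_jF],\\
D\,\E[\bar F\bar z_j\bar\partial_jF]&=\E[|\bar\partial_jF|^2+\bar F\,\partial_j\bar\partial_jF].
\end{split}
\end{equation}
Subtracting and summing over $j$ proves Eq.~(\ref{eq:gauss}). For general $F$, truncate its Hermite expansion by total degree. The truncations have charge $q$, and they converge to $F$ in $L^2$ together with their gradients.

(2) \emph{Pass to the discrete table.} We cannot simply average $g$ over $s$, since its phase may fluctuate with $s$. Instead we keep all its coefficients in the biased Fourier basis \cite[Ch.~8]{ODonnell}. For $Q\subseteq\mathcal P$, let
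\begin{equation}
\chi_Q=\prod_{P\in Q}\frac{s_P-b_P}{\sqrt{1-b_P^2}},
\qquad F_Q(z)=\E_s[g\chi_Q].
\end{equation}
For each $z$ the functions $\chi_Q$ form an orthonormal basis. Each $b_P$ has charge zero, so each $F_Q$ has charge $q$. Moreover, $F_Q$ is bounded and locally Lipschitz, and its gradient grows at most linearly in $\|z\|$. Hence Eq.~(\ref{eq:gauss}) applies to it.

For a fixed function $\varphi$ of $s$, we have the following form of the Margulis--Russo formula:
\begin{equation}
\frac{\partial}{\partial b_P}\E_s[\varphi\chi_Q]
=\E_s\Big[\frac{\Delta_P\varphi}{1+b_Ps_P}\,\chi_Q\Big].
\label{eq:russo}
\end{equation}
By independence it suffices to check this for one bit, with $\varphi=\varphi_0+\varphi_1s$. The two Fourier coefficients are $\varphi_0+b\varphi_1$ and $\varphi_1\sqrt{1-b^2}$. Their derivatives are $\varphi_1$ and $-b\varphi_1/\sqrt{1-b^2}$. The right side gives the same values, because the weight $1/(1+bs)$ makes the bit uniform.

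Now define
\begin{equation}
h_P=\frac{\vartheta_P'\,\Delta_Pg}{1+b_Ps_P},
\qquad
\Psi h=\sum_Ph_P\,Pz,
\end{equation}
where $\vartheta_P'$ is evaluated at the argument in Eq.~(\ref{eq:bias}). Note that $|h_P|\leq2|\Delta_Pg|$. We have $\bar\partial b_P=\sqrt D\,\vartheta_P'Pz$, and $\partial b_P$ is its complex conjugate. So the chain rule and Eq.~(\ref{eq:russo}) give, almost everywhere,
\begin{equation}
\begin{split}
\partial F_Q&=\E_s\big[(\partial g+\sqrt D\,\overline{\Psi\bar h})\chi_Q\big],\\
\bar\partial F_Q&=\E_s\big[(\bar\partial g+\sqrt D\,\Psi h)\chi_Q\big].
\end{split}
\end{equation}
Here $\partial g$ and $\bar\partial g$ are taken at fixed $s$. Apply Eq.~(\ref{eq:gauss}) to every $F_Q$ and sum over $Q$. Parseval's identity yields the exact relation
\begin{equation}
q\,\E|g|^2=
\E\Big\|\frac{\partial g}{\sqrt D}+\overline{\Psi\bar h}\Big\|^2
-\E\Big\|\frac{\bar\partial g}{\sqrt D}+\Psi h\Big\|^2.
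\label{eq:key}
\end{equation}

(3) \emph{Bound the sensitivities.} We next use the fact that $f$ is an amplitude of a query circuit.

\begin{lemma}\label{lem:sens}
For every $z$,
\begin{align}
\E_s\|h\|_2^2&\leq6mT\,\E_s|f|^{2m},\label{eq:l2}\\
\E_s\|h\|_1^2&\leq Cm^2T^2\,\E_s|f|^{2m-2}.\label{eq:l1}
\end{align}
\end{lemma}

\emph{Proof.} We have $(1-b_P^2)\E_s|\Delta_Pg|^2=\sum_{Q\ni P}|F_Q|^2$, and $F_Q=0$ for $|Q|>mT$. Since $1-b_P^2\geq3/4$, summing over $P$ proves Eq.~(\ref{eq:l2}).

Let $s^P$ be $s$ with the entry $P$ flipped, and put $\delta_P=g(s)-g(s^P)$. Then $|h_P|\leq|\delta_P|$. The number operator of the basis $\chi_Q$ acts as
\begin{equation}
\mathcal Ng=\sum_Q|Q|F_Q\chi_Q=\sum_P\frac{1-b_Ps_P}2\,\delta_P.
\label{eq:number}
\end{equation}
The first expression gives $\E_s|\mathcal Ng|^2\leq m^2T^2\E_s|f|^{2m}$. The weights in the second lie in $[1/4,3/4]$.

For a given $s$, let $\mathcal B$ be the set of $P$ with $|g(s^P)|\leq|g(s)|/2$. Choose a phase $u$ with $ug(s)=|g(s)|$. For $P\in\mathcal B$ we have $\mathrm{Re}(u\delta_P)\geq|g(s)|/2\geq|\delta_P|/3$. Multiply Eq.~(\ref{eq:number}) by $u$ and take real parts. This gives
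\begin{equation}
\frac1{12}\sum_{P\in\mathcal B}|\delta_P|
\leq|\mathcal Ng|+\sum_{P\notin\mathcal B}|\delta_P|.
\label{eq:split}
\end{equation}

For $P\notin\mathcal B$ we have $|f(s)|^{m-1}\leq2|f(s^P)|^{m-1}$, and hence
\begin{equation}
|\delta_P|\leq2m\,|f(s^P)|^{m-1}\,|f(s)-f(s^P)|.
\end{equation}
We bound the last factor by the hybrid argument \cite{BBBV}. Let $\alpha_t(s)$ be $\alpha$ evolved up to just before query $t$. Let $\beta_t(s)$ be $\beta$ evolved backward to just after query $t$. Let $J_P$ project the query register onto the label $P$. Telescoping gives
\begin{equation}
|f(s)-f(s^P)|\leq2\sum_{t=1}^T\|J_P\beta_t(s^P)\|\,\|J_P\alpha_t(s)\|.
\end{equation}
Since $\sum_{t,P}\|J_P\alpha_t(s)\|^2\leq T$, the Cauchy--Schwarz inequality gives
\begin{equation}
\begin{split}
\Big(\sum_{P\notin\mathcal B}|\delta_P|\Big)^2
\leq16m^2T\sum_{t,P}&|f(s^P)|^{2m-2}\\
&\times\|J_P\beta_t(s^P)\|^2.
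\end{split}
\end{equation}
Flipping one entry changes the probability of a table by a factor of at most $3$. We may therefore replace $s^P$ by $s$ in the expectation of each term, at the cost of this factor. Since $\sum_{t,P}\|J_P\beta_t(s)\|^2\leq T$, the right side has expectation at most $48m^2T^2\E_s|f|^{2m-2}$. Together with Eq.~(\ref{eq:split}) and $|f|\leq1$, this proves Eq.~(\ref{eq:l1}). \done

(4) \emph{Cancel the two gradients.} Define
\begin{equation}
\epsilon(z)=\sup_{a\in\mathbb C^{\mathcal P},\,a\neq0}
\frac{\big|\,\|\Psi a\|-\|a\|_2\big|}{\|a\|_1}.
\end{equation}
The next lemma is a Pauli version of the restricted isometry bound of Krahmer, Mendelson and Rauhut for time-frequency shifts \cite{KMR}. Appendix~\ref{app:B} derives it by their method.

\begin{lemma}\label{lem:rip}
For $m\geq1$, $(\E\,\epsilon^{2m})^{1/m}\leq C(n^4+m)/D$.
\end{lemma}

At fixed $s$ the function $f$ is $2\Lambda$-Lipschitz. So $\|\partial g\|$ and $\|\bar\partial g\|$ are at most $2m\Lambda|f|^{m-1}$. Also, $h$ and $\bar h$ have the same norms. Therefore both norms in Eq.~(\ref{eq:key}) lie within
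\begin{equation}
\mathcal E=\frac{2m\Lambda|f|^{m-1}}{\sqrt D}+\epsilon(z)\|h\|_1
\end{equation}
of the same number $\|h\|_2$. Their squares differ by at most
\begin{equation}
4\mathcal E\|h\|_2+4\mathcal E^2
\leq\frac{\|h\|_2^2}{12T}+52T\mathcal E^2.
\end{equation}
Insert this into Eq.~(\ref{eq:key}), and use $|q|\geq m$ and Eq.~(\ref{eq:l2}). We get
\begin{equation}
m\,\E|f|^{2m}\leq\frac m2\,\E|f|^{2m}+52T\,\E\,\mathcal E^2.
\end{equation}
Since $\epsilon$ depends only on $z$, Eq.~(\ref{eq:l1}) now implies
\begin{equation}
\E|f|^{2m}\leq CmT\,
\E\Big[\Big(\frac{\Lambda^2}D+T^2\epsilon^2\Big)|f|^{2m-2}\Big].
\end{equation}
H\"older's inequality and Lemma~\ref{lem:rip} give Eq.~(\ref{eq:rule}). This proves Theorem~\ref{thm:rule}. \done

\subsection{Proof of the garbage separation}

We first make the bound uniform over circuits. We may assume $n\leq L\leq D$, since otherwise $\eta\geq1$. Our statements involve $O(nL)$ designated input and output wires, and the circuit touches at most $2L$ other wires. Round each gate to accuracy $D^{-2}$. This changes every amplitude by $O(1/D)$, and it leaves $e^{O(nL)}$ possible circuits.

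For each rounded circuit we will consider $\poly(D)$ amplitudes of the kind in Theorem~\ref{thm:rule}, with $T\leq2L$ and $\Lambda=O(L)$. By Markov's inequality, $|f|^2$ exceeds $e$ times the right side of Eq.~(\ref{eq:rule}) with probability at most $e^{-m}$. Take $m$ to be a large multiple of $nL$, and apply a union bound that also runs over $L$. With probability $1-O(1/D)$, all these amplitudes satisfy
\begin{equation}
|f|^2\leq\frac{CnL^4(n^4+nL)}D\leq\frac{Cn^4L^5}D.
\label{eq:uniform}
\end{equation}

Let $\pi(x)=x/\max(1/2,\|x\|)$. This is the projection of $2x$ onto the unit ball, so it is $2$-Lipschitz. It commutes with multiplication by phases.

\emph{Proof of Theorem~\ref{thm:garbage}.} Part (a) is Lemma~\ref{lem:prep}. For part (b), take $\alpha=\pi(z)^{\otimes(k+1)}\otimes|0\rangle$ and $\beta=\pi(z)^{\otimes k}\otimes|0\rangle$. Their charges differ by one, and $\Lambda\leq2(k+1)$. So Eq.~(\ref{eq:uniform}) applies. Replacing $\pi(z)$ by $v$ changes the modulus of the amplitude by at most $(2k+1)\zeta=O(nL/\sqrt D)$, which is absorbed in $\sqrt\eta$. The last claim of (b) is the case $k=0$ for the inverse circuit. For part (c), use Eq.~(\ref{eq:swap}) with $\alpha=|0,0^n\rangle$ and $\beta=|1\rangle\otimes\pi(z)$, and make the same replacement. \done

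\emph{Proof of Corollary~\ref{cor:oracle}.} Draw an independent table for each $n$, and let the oracle consist of all of them. Fix $n$ and condition on the other tables. Queries to those tables are then fixed unitaries, and the count of circuits above is unchanged. So Theorem~\ref{thm:garbage} holds for the full oracle, with failure probability $O(2^{-n})$. By the Borel--Cantelli lemma, almost surely it holds for all large $n$. This gives (a) and (b).

For (c) we may assume $w\leq n\leq L$. The hypothesis gives
\begin{equation}
\sum_{x\in\{0,1\}^w}|\langle v_n,x,0|A_s|0\rangle|^2\geq\frac12.
\end{equation}
After $w$ or fewer NOT gates, each term is the clean fidelity of a circuit of size at most $2L$. Hence $2^w\cdot32\eta\geq1/2$, and so $w\geq n-5\log_2L-4\log_2n-O(1)$. \done

If the circuit is fixed before the table is drawn, we can take $m=1$. Its expected clean fidelity is then $O(n^4T^3/D)$. So it needs $\Omega((D/n^4)^{1/3})$ queries to reach constant fidelity, however many other gates it uses.

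\subsection{Proof of the fidelity bound for LDA}

\emph{Proof of Theorem~\ref{thm:lda}.} Let $\sigma=\sqrt{d/D}$, and let $\mathbf u$ be the normalized all-ones vector. From Eq.~(\ref{eq:data}),
\begin{equation}
\begin{gathered}
S_W=2\sigma^2I,\qquad S_B=\Sigma(I-\mathbf u\mathbf u^T)\Sigma,\\
\kk X=\sqrt2\,\big(|+\rangle\kk\Sigma+\sigma|-\rangle\kk I\big).
\end{gathered}
\end{equation}
The vector $G^T\mathbf u$ has $d$ independent $N(0,1/D)$ entries, so its norm is at most $\zeta$ with probability $1-O(1/D)$. On this event and that of Lemma~\ref{lem:prep}, $\|S_B-\Pi\|=O(\zeta)$. The range of $S_B$ lies in that of $\Pi$, so the two ranges are equal.

It follows that $\kk K$ is within $O(\zeta)$ of $\kk{S_B^{1/2}}/\sqrt{\Tr S_B}$. The maximally entangled state $\kk I/\sqrt D$ purifies $S_W/\Tr S_W$. The state $|\psi_X\rangle$ is within $O(\zeta)$ of
\begin{equation}
\big(|+\rangle\kk K+|-\rangle\kk I/\sqrt D\big)/\sqrt2,
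\end{equation}
which controlled versions of the two preparation circuits produce. This proves (a).

Every valid $W$ has the form $G(G^TG)^{-1/2}R$, with $R$ an orthogonal $d\times d$ matrix. Hence $|\psi_Y\rangle$ is within $O(\zeta)$ of
\begin{equation}
|\phi_R\rangle=|+\rangle\kk{GR}/\sqrt d.
\end{equation}
For (c), prepare $|+\rangle\kk K$, discard the feature register, and append the label $|1\rangle$. Up to error $O(\zeta)$ the result is $|+\rangle\langle+|\otimes(\Pi/d)\otimes|1\rangle\langle1|$. Its fidelity with $|\phi_R\rangle$ is $1/d^2+O(\zeta)$.

For (b), define for $1\leq p,r\leq d$
\begin{equation}
\begin{split}
\rho^{pr}&=(\langle+|\otimes I\otimes\langle p|)\,\rho\,(|+\rangle\otimes I\otimes|r\rangle),\\
\Gamma^{pr}&=G^T\rho^{pr}G.
\end{split}
\end{equation}
Let $g_1,\dots,g_d$ be the columns of $G$. Take distinct indices $j,k,l$, and condition on all columns except $g_j$ and $g_k$. The vector $z=(g_j+ig_k)/\sqrt2$ has the law required in Theorem~\ref{thm:rule}. A Pauli matrix is either symmetric or antisymmetric. In the first case $\Tr(P\Sigma)$ equals $2z^\dagger Pz$ plus a constant, and in the second it vanishes. Since $2\kappa\leq1$, the string $s$ is a Pauli table of $z$.

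The vectors $\pi(z)$, $\pi(\bar z)$ and $\pi(g_l)$ have charges $1$, $-1$ and $0$. The bound (\ref{eq:rule}) holds for each value of the conditioned columns, and hence also on average. So the argument leading to Eq.~(\ref{eq:uniform}) applies, through Eq.~(\ref{eq:swap}), to all $O(d^5)$ choices of indices at once. On the event of Lemma~\ref{lem:prep} the vectors $z$ and $g_l$ have norm at most $2$. Thus
\begin{equation}
|z^\dagger\rho^{pr}g_l|,\quad
|\bar z^\dagger\rho^{pr}g_l|,\quad
|z^\dagger\rho^{pr}\bar z|\ \leq\ C\sqrt\eta.
\end{equation}
The first two bounds show that every off-diagonal entry $\Gamma^{pr}_{jl}$ is $O(\sqrt\eta)$. In the third,
\begin{equation}
2z^\dagger\rho^{pr}\bar z
=\Gamma^{pr}_{jj}-\Gamma^{pr}_{kk}-i(\Gamma^{pr}_{jk}+\Gamma^{pr}_{kj}).
\end{equation}
So the diagonal entries agree up to $O(\sqrt\eta)$. Hence $\Gamma^{pr}$ is within $O(d\sqrt\eta)$ of $(\Tr\Gamma^{pr}/d)I$ in operator norm. For every orthogonal $R$ we conclude that
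\begin{equation}
\begin{split}
\langle\phi_R|\rho|\phi_R\rangle
&=\frac1d\sum_{p,r}(R^T\Gamma^{pr}R)_{pr}\\
&\leq\frac1{d^2}\sum_p\Tr\Gamma^{pp}+Cd^2\sqrt\eta.
\end{split}
\end{equation}
Finally, $\sum_p\Tr\Gamma^{pp}=\Tr(\Sigma\sum_p\rho^{pp})\leq\|\Sigma\|\leq1+\zeta$, and $\zeta=O(d^2\sqrt\eta)$. This proves (b). \done

Table~\ref{tab:1} collects the bounds.

\begin{table}
\caption{\label{tab:1}Best fidelity of circuits of size $\poly(n)$, for $d\leq\poly(n)$. The second and third rows are upper bounds. The other rows are exact up to $2^{-\Omega(n)}$.}
\begin{ruledtabular}
\begin{tabular}{lc}
Task & Fidelity\\ \hline
Prepare $|v\rangle|\bar v\rangle$ cleanly & $1$\\
Prepare $|v\rangle$ cleanly & $\poly(n)/D$\\
Delete one of several copies of $|v\rangle$ & $\poly(n)/D$\\
Prepare $|\psi_X\rangle$ cleanly & $1$\\
Prepare $|\psi_Y\rangle$ with any garbage & $1/d^2$\\
\end{tabular}
\end{ruledtabular}
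\end{table}

\section{\label{sec:5}Conclusions}

We have studied the erasure step of quantum dimensionality reduction and found that it can be exponentially harder than preparing the data and the eigenvectors. Relative to a classical oracle, a pure state can have small circuits while all of them leave almost as many garbage qubits as the state has. For LDA on data stored in a Pauli table, no efficient circuit does noticeably better than discarding the feature register.

Several questions remain. Amplitude amplification from a well-chosen basis state prepares $|v\rangle$ cleanly in size $\sqrt D\poly(n)$, so the true exponent lies between $1/5$ and $1/2$. Our proof needs a continuous symmetry, and it does not cover the sign of a single real eigenvector. It also concerns states, and it does not separate the polynomial-time unitary classes of Ref.~\cite{KT} relative to a classical oracle. Finally, our results are oracle results, and it would be interesting to obtain them from a cryptographic assumption.

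\appendix

\section{\label{app:A}PREPARE THE LEADING PART OF THE TABLE MATRIX}

In this appendix we prove Lemma~\ref{lem:prep}. We first locate the spectrum of $\widehat\Sigma$. The standard bound on the singular values of a Gaussian matrix \cite{Vershynin} gives $\|G^\dagger G-I\|\leq C\sqrt{(d+n)/D}$ with probability $1-O(1/D)$. The same bound then holds for $\|\Sigma-\Pi\|$.

Let $P\neq I$. If $G$ is real and $P$ is antisymmetric, then $\Tr(P\Sigma)=0$. Otherwise, diagonalizing $P$ shows that $D\Tr(P\Sigma)$ is a signed sum of $dD$ independent chi-square or exponential variables of mean one. Half of the signs are positive. Bernstein's inequality \cite{Vershynin} gives
\begin{equation}
\Pr\big[\sqrt D\,|\Tr(P\Sigma)|>t\big]
\leq2e^{-\min(t^2/d,\ t\sqrt D)/C}.
\end{equation}
Take $t=1/(4\kappa)$ with $\kappa_0$ small. With probability $1-O(1/D)$, the function $\vartheta$ in Eq.~(\ref{eq:table}) then acts as the identity for all $P\neq I$. Since $\Sigma=D^{-1}\sum_P\Tr(P\Sigma)P$, on this event
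\begin{equation}
\big\|\E[\widehat\Sigma\,|\,G]-\kappa\Sigma\big\|
\leq D^{-3/2}+\frac{\kappa\Tr\Sigma}D\leq\frac C{\sqrt D}.
\end{equation}

We now use the matrix Hoeffding inequality \cite{Tropp}. For independent centered Hermitian $D\times D$ matrices with $\|H_j\|\leq a_j$, it states that
\begin{equation}
\Pr\Big[\Big\|\sum_jH_j\Big\|\geq t\Big]
\leq2D\exp\Big(-\frac{t^2}{8\sum_ja_j^2}\Big).
\label{eq:hoeffding}
\end{equation}
There are $D^2$ terms in $\widehat\Sigma-\E[\widehat\Sigma\,|\,G]$, each of norm at most $2D^{-3/2}$. So this difference has norm at most $C\sqrt{n/D}$ with probability $1-O(1/D)$. Altogether,
\begin{equation}
\|\widehat\Sigma/\kappa-\Pi\|\leq Cn\sqrt{d/D}=o(1).
\label{eq:spectrum}
\end{equation}
Thus $d$ eigenvalues of $\widehat\Sigma$ are $\kappa(1+o(1))$, and the others are $o(\kappa)$. By Weyl's inequality and Eq.~(\ref{eq:spectrum}), $\|E\widehat\Sigma/\kappa-\Pi\|\leq Cn\sqrt{d/D}$. This difference has rank at most $2d$. Passing to the Frobenius norm and normalizing gives the bound on $K$.

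The circuit distills the signal from a phase state, an idea also used in state synthesis \cite{INNRY}. We need two results of Ref.~\cite{GSLW}. First, suppose that a Hermitian matrix is block-encoded and that each eigenvalue has modulus at least $\lambda$ or at most $\lambda/2$. Then the controlled reflection about the eigenvectors of the first kind can be implemented to error $\delta$ with $O(\lambda^{-1}\log(1/\delta))$ calls. Second, suppose that $U$ is unitary, $E'$ is a projector, and $\|E'U|0\rangle\|\geq\lambda$. Then $O(\lambda^{-1}\log(1/\delta))$ uses of $U$, $U^\dagger$ and the controlled reflection about $E'$ prepare the normalized vector $E'U|0\rangle$ to error $\delta$, including its phase. In both results the ancillas are restored up to the stated error, and the number of other gates is polynomial.

(A1) Prepare the uniform superposition over $\mathcal P$ and query $s$ once. This gives $D^{-1}\sum_Ps_P|P\rangle$. On each of the $n$ two-qubit labels, apply the unitary that sends the label of a one-qubit Pauli matrix $P_j$ to $\kk{P_j}/\sqrt2$. The result is $\kk{\widehat\Sigma}$.

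(A2) The first register of this state has density matrix $\widehat\Sigma^2$. Equation~(\ref{eq:swap}) is a block encoding of that matrix. The first result, with $\lambda=\kappa^2/2$, gives the reflection about $E$.

(A3) The vector $(E\otimes I)\kk{\widehat\Sigma}$ is a positive multiple of $\kk K$, and its norm is at least $\kappa/2$. The second result therefore prepares $\kk K$.

Dividing the error $\delta$ among the calls gives total size $\poly(n,1/\kappa,\log(1/\delta))$. \done

\section{\label{app:B}PROOF OF THE RESTRICTED ISOMETRY ESTIMATE}

In this appendix we prove Lemma~\ref{lem:rip}. We use Theorem~3.1 and Eq.~(2.1) of Ref.~\cite{KMR} in the following form. Let $\mathcal A$ be a set of matrices with Frobenius norms at most $1$ and operator norms at most $\lambda$. Let $N(x)$ be its covering number at radius $x$ in operator norm, and put $\gamma=\lambda+\int_0^\lambda\sqrt{\log N(x)}\,dx$. Let $\xi$ be a standard real Gaussian vector. Then, with probability at least $1-2e^{-t}$,
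\begin{equation}
\sup_{V\in\mathcal A}\big|\,\|V\xi\|^2-\|V\|_F^2\big|\leq\omega+\omega^2,
\label{eq:kmr}
\end{equation}
where $\omega=C(\gamma+\lambda\sqrt t)$.

Write $z=(\xi'+i\xi'')/\sqrt{2D}$ and $\xi=(\xi',\xi'')$. For $a\in\mathbb C^{\mathcal P}$, put
\begin{equation}
M_a=\sum_Pa_PP,\qquad V_a=\frac{[\,M_a,\ iM_a\,]}{\sqrt{2D}}.
\end{equation}
Then $\Psi a=V_a\xi$, $\|V_a\|_F=\|a\|_2$, and $\|V_a\|=\|M_a\|/\sqrt D\leq\|a\|_1/\sqrt D$. For $\ell\in\{1,2,4,\dots,D\}$, consider
\begin{equation}
\mathcal A_\ell=\{V_a:\|a\|_2\leq1,\ \|a\|_1\leq\ell\},
\end{equation}
for which we can take $\lambda=\ell/\sqrt D$.

We bound $N(\lambda x)$ for $0<x\leq1$ in two ways. Covering the $\ell_1$ ball, which has real dimension $2D^2$, gives $\log N(\lambda x)\leq2D^2\log(C/x)$.

The second bound is Maurey's sampling argument. The matrix $M_a/(\sqrt2\,\ell)$ lies in the convex hull of the $4D^2$ matrices $\pm P,\pm iP$. Average $k$ independent samples from this convex combination. Apply Eq.~(\ref{eq:hoeffding}) to the Hermitian and anti-Hermitian parts of the average. With positive probability, the error is at most $C\sqrt{n/k}$. There are at most $(4D^2)^k$ possible averages, so $\log N(\lambda x)\leq Cn^2/x^2$.

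Use the first bound for $x\leq1/D$ and the second for $x>1/D$. This gives $\gamma\leq C\lambda n^2$. Hence Eq.~(\ref{eq:kmr}) holds for $\mathcal A_\ell$ with
\begin{equation}
\omega=C\ell\,(n^2+\sqrt t)/\sqrt D.
\end{equation}

Every $a$ with $\|a\|_2=1$ satisfies $\ell/2<\|a\|_1\leq\ell$ for one of the $n+1$ values of $\ell$. For $y\geq0$, the inequality $|y^2-1|\leq\omega+\omega^2$ implies $|y-1|\leq2\omega$. Applying this with $y=\|\Psi a\|$, we obtain
\begin{equation}
\Pr\Big[\epsilon(z)>\frac{C(n^2+\sqrt t)}{\sqrt D}\Big]\leq2(n+1)e^{-t}.
\end{equation}
Integrating this tail bound proves Lemma~\ref{lem:rip}. \done

\end{document}
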